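# On the Hardness of Learning Structured Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-product network (SPN) is *structured* if all of its product nodes follow one hierarchical partition of the variables, called a vtree. Tree-shaped SPNs can be learned from a number of samples nearly linear in their size (Aden-Ali and Ashtiani, 2020). We ask whether a good structure can also be found efficiently.

For structured SPNs we prove that it cannot, with optimal parameters. For every $\eta>0$, given a structured SPN of size $N$, it is NP-hard to distinguish two cases. In the first, a tree-shaped structured SPN of size $N^{\eta}$ computes the same distribution exactly. In the second, every mixture of structured SPNs of total size $N^{1-\eta}$, with arbitrary vtrees, is at total variation distance at least $1-\eta$ from it. Unless NP = RP, no polynomial-time learner that outputs such a mixture achieves even error $0.99$, although it may query exact marginals.

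The same reduction settles the approximability of variable ordering for ordered binary decision diagrams: the factor $N^{1-\eta}$ is NP-hard. The strongest earlier result that we know of excludes constant factors (Sieling, 2002). The reduction is from graph 3-coloring and does not use the PCP theorem.

## 1 Introduction

Sum-product networks (Darwiche, 2003; Poon and Domingos, 2011) build a high-dimensional distribution from simple ones by repeatedly taking mixtures and products. Each product divides a set of variables into disjoint parts. In a *structured* (or structured-decomposable) SPN, all of these divisions are taken from a single binary tree over the variables, the *vtree*. Hidden Markov models, latent tree models and probabilistic sentential decision diagrams are of this kind. Several practical learners return mixtures of such networks (Peharz et al., 2019; Dang et al., 2020).

Aden-Ali and Ashtiani (2020) proved that a tree-shaped SPN with a fixed structure and $s$ parameters can be learned to total variation error $\epsilon$ from $\widetilde O(s/\epsilon^2)$ samples. Statistically, fixing the structure is a mild assumption. With univariate leaves, the structure can be appended to their compression scheme at a cost of $O(s\log s)$ bits. The resulting learner, however, searches through all structures, and most research on SPNs is devoted to heuristics for this search.

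The natural question is therefore whether an efficient search can come with any guarantee. A very weak guarantee would already be useful. If the best network has size $s$, can we find one of size $s^{100}$ that captures one percent of the distribution?

For structured SPNs and their mixtures, we show that the answer is no unless NP = RP. This remains true when the learner has exact access to all marginals of the target.

A linear order of the variables is a special vtree. Our results therefore also apply to the variable ordering problem for ordered binary decision diagrams (OBDDs), which goes back to Bryant (1986), and to the corresponding problems for tensor networks and algebraic branching programs.

The proof builds, from a graph, a distribution in which randomly selected pairs of bits are forced to be equal. A proper 3-coloring yields a vtree that separates few of these pairs at a time. Conversely, a proper 3-coloring can be read off any vtree that separates few of them.

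### 1.1 Notation

We write $[M]=\{1,\dots,M\}$. Logarithms are in base 2. The product of $r$ independent copies of a distribution $P$, on disjoint sets of variables, is $P^{\otimes r}$. Constants hidden in $O(\cdot)$ are absolute. Variables are Boolean unless stated otherwise.

## 2 The Structure Learning Framework

The total variation distance between two distributions on a finite set is
$$\operatorname{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|=1-\sum_x\min\{P(x),Q(x)\}.$$
An *ensemble* is a mixture of structured SPNs, each with its own vtree. Section 4 gives a slightly more general formal definition. Since our results are lower bounds, we give the learner generous access and ask little of it.

**Definition 1 (weak structure learner).** A weak structure learner is a randomized algorithm that receives an integer $s$ and access to a distribution $P$ computed by a tree-shaped structured SPN of size at most $s$. It may draw samples from $P$, and it may ask for the exact probability of any partial assignment. With probability at least $2/3$, it must output an ensemble $Q$ with $\operatorname{TV}(P,Q)\le 0.99$.

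The size of $Q$ is limited only by the running time.

## 3 Main Results

Our first result concerns a target that is given explicitly as a structured SPN.

**Theorem 2 (Informal).** *Fix $\eta>0$. Given a structured SPN of size $N$, it is NP-hard to tell whether it can be rewritten exactly with size $N^\eta$, or is $(1-\eta)$-far from every ensemble of size $N^{1-\eta}$.*

**Remark 3 (Tightness).** Returning the input approximates the minimum size within a factor $N$, and total variation distance never exceeds 1. Both gaps are therefore optimal up to $\eta$.

**Theorem 4 (Informal).** *No weak structure learner runs in polynomial time, unless NP = RP. The same holds for learning from samples with Gaussian leaves.*

The hard distributions are generated by automata, which gives the following consequence.

**Corollary 5 (Informal).** *It is NP-hard to approximate the best variable order for an OBDD of size $N$ within a factor $N^{1-\eta}$.*

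If the input is a mixture of two networks with different vtrees, the trivial upper bound in Remark 3 disappears. For exact representation, the gap then exceeds every quasi-polynomial.

**Theorem 6 (Informal).** *Given a mixture of two automata that read the variables in different orders, it is hard to tell whether it has a structured SPN of size $N$ or needs size $2^{2^{(\log N)^{1-\eta}}}$.*

## 4 Structured Sum-Product Networks

### 4.1 Vtrees and Circuits

**Definition 7 (vtree).** A vtree on a set $X$ of variables is a rooted full binary tree whose leaves are the elements of $X$. We identify each node with the set of variables below it.

**Definition 8 (structured circuit, ensemble).** A *structured circuit* consists of a vtree and a rooted directed acyclic graph of gates. Each gate has a *scope*, which is a node of the vtree, and the root has scope $X$. There are three kinds of gates.

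1. A *leaf* has a single variable as its scope and computes any function of that variable.
2. A *sum* computes a linear combination of its children, which all have the same scope as the sum.
3. A *product* multiplies two children, whose scopes are the two vtree children of its own scope.

The *size* is the number of gates plus the number of edges. The circuit is a *structured SPN* if its leaves are distributions and its sums are convex combinations. It is *tree-shaped* if its graph is a tree.

An *ensemble* is a convex combination of distributions, each computed by a structured circuit with its own vtree. Negative weights are allowed inside these circuits. The size of the ensemble is the sum of their sizes.

### 4.2 Automata and Rank

**Definition 9 (automaton).** An automaton generates the variables in a fixed order. It has one layer of states per variable and a single initial state. Each state specifies the distribution of the next bit, and one successor state for each value of that bit.

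An automaton is a structured SPN with $O(1)$ gates and edges per state. The nodes of its vtree are the singletons and the suffixes of the order. We measure an automaton by the size of this SPN. Sending its zero-probability transitions to a rejecting sink gives an OBDD for its support.

**Definition 10 (rank across a set).** For a function $g$ on $\{0,1\}^X$ and $S\subseteq X$, let $\operatorname{rank}_S(g)$ be the rank of the matrix of values of $g$ whose rows are the assignments to $S$ and whose columns are the assignments to $X\setminus S$.

### 4.3 Main Results: Formal

The proofs are completed in Section 7.

**Theorem 2.** *Fix $\eta\in(0,1/2)$. Given $N$ in unary and an automaton of size at most $N$ that generates a distribution $P$, it is NP-hard to distinguish the following cases.*

- **Yes:** *$P$ is computed by a tree-shaped structured SPN of size at most $N^\eta$, and also by an automaton of size at most $N^\eta$.*
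- **No:** *$\operatorname{TV}(P,Q)\ge1-\eta$ for every ensemble $Q$ of size at most $N^{1-\eta}$.*

**Theorem 4.** *If a weak structure learner runs in time polynomial in $s$, then NP = RP. There is also a constant $c>0$ such that, under the randomized exponential time hypothesis, no weak structure learner runs in time $s^{c\log s/\log\log s}$. Both statements also hold for learning from samples when the target has univariate Gaussian leaves and the output may have arbitrary univariate leaves.*

**Corollary 5.** *Fix $\eta>0$. Given an OBDD of size $N$, it is NP-hard to approximate within a factor $N^{1-\eta}$ the minimum size of an equivalent OBDD, sentential decision diagram (SDD), or structured DNNF. Over any fixed field, the same holds for the minimum bond dimension of a tensor train or binary tree tensor network for its truth table. The minima are over all orders or trees.*

A tensor train for a truth table is the same object as a read-once oblivious algebraic branching program (ROABP) for the multilinear polynomial with those coefficients. So the corollary also covers order-finding for ROABPs.

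**Theorem 6.** *Fix $\eta\in(0,1)$, and assume that NP does not have deterministic quasi-polynomial time algorithms. Given $N$ in unary and a mixture $P$ of two automata of total size at most $N$, no deterministic quasi-polynomial time algorithm distinguishes the following cases.*

- **Yes:** *$P$ is generated by one automaton of size at most $N$.*
- **No:** *Every structured circuit with the same support as $P$ has size at least $2^{2^{(\log N)^{1-\eta}}}$.*

## 5 Rank Bounds for Structured Circuits

We need two known facts, and include their short proofs. The first is the standard rank argument (Nisan, 1991; Martens and Medabalimi, 2014).

**Lemma 11.** *If a structured circuit of size $R$ computes $g$, then $\operatorname{rank}_S(g)\le R$ for every node $S$ of its vtree.*

*Proof.* Let $V$ be the span of the functions computed by the gates with scope $S$, so $\dim V\le R$. Take a gate whose scope contains $S$, and fix all variables outside $S$. We claim that the resulting function lies in $V$. This is clear when the scope equals $S$, and sums preserve the property. If the scope of a product strictly contains $S$, then one child has a scope containing $S$ and the other child becomes a constant. The claim follows by induction. Applied to the root, it shows that every column of the matrix lies in $V$. ∎

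The second fact says that a matrix of low rank cannot spread its mass along the diagonal. It follows from an inequality of Fan and Hoffman (1954).

**Lemma 12.** *Let $A$ be a nonnegative square matrix of rank at most $R$ whose entries sum to $W$. Then $\sum_a\sqrt{A_{aa}}\le\sqrt{RW}$.*

*Proof.* Let $W_a$ be the sum of row $a$, and divide each nonzero row by its sum. The new matrix has rank at most $R$, and its eigenvalues have modulus at most 1. Its trace $\sum_{a:W_a>0}A_{aa}/W_a$ is therefore at most $R$. By Cauchy–Schwarz,
$$\sum_a\sqrt{A_{aa}}\le\Big(\sum_{a:W_a>0}\frac{A_{aa}}{W_a}\Big)^{1/2}\Big(\sum_aW_a\Big)^{1/2}\le\sqrt{RW}.\qquad∎$$

## 6 Encoding Colorings in Vtrees

### 6.1 Overview of the Techniques

Let $H$ be a graph. Join two terminals by one path of three arcs for each vertex of $H$. A cut between the terminals crosses every path, and the position of the first crossing assigns a color to that vertex. Now choose an edge of $H$ and a color, and *activate* the two corresponding arcs. A cut that encodes a proper coloring crosses at most one of them. If $H$ is not 3-colorable, every cut crosses both arcs for some choice.

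Substituting the network into its own arcs, to depth $t$, turns this gap of 1 versus 2 into 1 versus $2^t$. This amplification is adapted from Kasperski and Zieliński (2009), who used it for min-max network problems. If each active arc carries an equality between two $b$-bit strings, the gap in rank becomes $2^b$ versus $2^{2^tb}$.

Three further steps are needed to turn this into a statement about vtrees.

1. A vtree partitions bits, and it need not contain any genuine cut between the terminals. We place a copy of the network between every two of $M$ terminals, and add tests that penalize separating bits that belong to the same junction. For large $M$, any balanced node of the vtree either fails these tests or induces an exact cut in some copy.
2. A coloring must yield an entire vtree, all of whose nodes are cheap. We give an explicit recursive layout.
3. The expensive choice of arcs is rare. We take many independent copies of the distribution. This only adds up the sizes in the colorable case, while in the other case it drives the distance to nearly 1.

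### 6.2 The Construction

Fix a graph $H=(U,F)$ with $h=|U|\ge3$ vertices and at least one edge, and fix integers $t,b\ge1$. Put
$$K=2^t,\qquad m=3|F|,\qquad M=96(t+1)Kbh^t,\qquad \delta=\frac1{(t+2)M^2m^{K-1}}.$$
Note that $m+1\le h^3$.

**Definition 13 (the network).** The network consists of *junctions* and directed *arcs*, each with a level in $\{0,\dots,t\}$.

- The junctions of level 0 are $1,\dots,M$. For each $(i,i')\in[M]^2$, there is an arc of level 0 from $i$ to $i'$.
- For each arc $\alpha$ of level $j<t$ and each $u\in U$, create two junctions of level $j+1$. Also create three arcs $\alpha(u,1),\alpha(u,2),\alpha(u,3)$ of level $j+1$. In this order, they form a path from the tail of $\alpha$, through the two new junctions, to the head of $\alpha$. These arcs are *children* of $\alpha$.

Arcs of level $t$ are called *wires*. Each wire $e$ has two *ports* $e^-$ and $e^+$, and each port is a string of $b$ Boolean variables indexed by $\mathbb Z_b$. The ports of an arc are those of the wires descending from it. The ports of a junction $v$ are those in
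$$\mathrm{In}(v)=\{e^+:\ e\text{ has head }v\}\qquad\text{and}\qquad\mathrm{Out}(v)=\{e^-:\ e\text{ has tail }v\}.$$

Every port belongs to exactly one junction, and to exactly one arc of each level. The sets $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ both have size $Mh^t$ if $v$ has level 0, and size $h^{t-j}$ if $v$ has level $j\ge1$.

**Definition 14 (the distribution $P_H$).** The variables of $P_H$ are the port bits and the binary encodings of the following independent, uniformly distributed *selectors*:

- a mode $\mu\in\{0,\dots,t,\star\}$ and an arc $\rho$ of level 0;
- a value $\sigma_\alpha\in F\times[3]$ for each arc $\alpha$ of level less than $t$;
- a value $\tau_v\in\mathrm{In}(v)\times\mathrm{Out}(v)\times\mathbb Z_b$ for each junction $v$.

The arc $\rho$ is *active*. If $\alpha$ is active and $\sigma_\alpha=(\{u,u'\},c)$, then $\alpha(u,c)$ and $\alpha(u',c)$ are active. No other arcs are active. Thus there are $K$ active wires and $K-1$ other active arcs.

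The selectors determine a matching on the port bits.

- If $\mu=\star$, then for each active wire $e$ and each $\ell\in\mathbb Z_b$, bit $\ell$ of $e^-$ is matched to bit $\ell$ of $e^+$.
- If $\mu=j$, then for each junction $v$ of level $j$, with $\tau_v=(x,y,k)$, and each $\ell\in\mathbb Z_b$, bit $\ell$ of $x$ is matched to bit $\ell+k$ of $y$.

Given the selectors, the port bits are uniform subject to the condition that matched bits are equal.

There are $M^2(3h)^t\le M^4$ wires, and each selector takes at most $M^5$ values. So $P_H$ has $M^{O(1)}$ variables.

### 6.3 Small Networks from Colorings

An order of the ports extends to an order of all variables as follows. Keep the bits of each port and each selector together. Put $\mu$ and then $\rho$ first. Put each $\sigma_\alpha$ just before the first port of $\alpha$, with ancestors before descendants. Put each $\tau_v$ just before the first port of $v$.

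We call an arc or junction *open at the port $x$* if it has a port no later than $x$ and a port no earlier than $x$. The next two lemmas are bookkeeping, and are proved in the appendix.

**Lemma 15.** *Fix an order of the ports.*

(a) *Suppose that, for all values of the selectors and at every port, at most $A$ active arcs of level less than $t$ and at most $B$ active wires are open. Then $P_H(\,\cdot\mid\mu=\star)$ has an automaton of size $M^{O(1)}h^{3A}2^{Bb}$.*

(b) *Suppose that at every port at most two junctions of each level are open. Then $P_H(\,\cdot\mid\mu\ne\star)$ has an automaton of size $M^{O(1)}4^b$.*

*If both hypotheses hold, then $P_H$ has an automaton whose size is at most the sum of these bounds. The automata can be built in time polynomial in the bounds.*

**Lemma 16.** *Let a distribution on $n$ variables be a product of factors on disjoint sets of variables, where factor $i$ is a mixture of $R_i$ fully factorized distributions. Fix a vtree, and assign each factor to a node that contains its variables. Suppose that along every root-to-leaf path, the product of the $R_i$ over the assigned factors is at most $R$. Then the distribution has a tree-shaped structured SPN of size $O(nR)$ with this vtree.*

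Two representations of $P_H$ are available without a coloring.

**Lemma 17.** *For every $H$, the distribution $P_H$ has an automaton of size $M^{O(1)}h^{3K}2^{Kb}$. It is also a mixture of two automata of size $M^{O(1)}4^b$. Each representation can be built in time polynomial in its size bound.*

*Proof.* List the ports junction by junction. Only one junction is open at each port, and Lemma 15(a) always applies with $A=B=K$. This proves the first claim.

For the second claim, use this order only for $\mu\neq\star$. For $\mu=\star$, list the ports by a depth-first traversal of the arcs. The ports of every arc are then consecutive, so Lemma 15(a) applies with $A=t$ and $B=1$. Finally, $h^{3t}\le M^3$. ∎

A proper coloring gives one order that is good for all modes.

**Lemma 18.** *If $H$ is 3-colorable, then $P_H$ has an automaton of size $M^{O(1)}4^b$ and a tree-shaped structured SPN of size $M^{O(1)}h^{3K}4^b$.*

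*Proof.* Fix a proper coloring $\chi:U\to[3]$. Call every arc of level 0 *chosen*. Call $\alpha(u,c)$ chosen if $\alpha$ is chosen and $c=\chi(u)$. Since $\chi$ is proper, the two active children of an active arc cannot both be chosen. By induction on the level,
$$\text{each level has at most one arc that is both active and chosen.}\tag{1}$$

*The order.* We define a list $L(\alpha)$ of the ports of each unchosen arc, and two lists $L^-(\alpha),L^+(\alpha)$ that partition the ports of each chosen arc. For wires, set $L(e)=e^-e^+$ and $L^\pm(e)=e^\pm$. For other arcs, with products denoting concatenation, set
$$L(\alpha)=\prod_{u\in U}\Big[L(\alpha(u,1))\,L(\alpha(u,2))\,L(\alpha(u,3))\Big],$$
$$L^-(\alpha)=\prod_{u\in U}\Big[\Big(\prod_{c<\chi(u)}L(\alpha(u,c))\Big)\,L^-\big(\alpha(u,\chi(u))\big)\Big],$$
$$L^+(\alpha)=\prod_{u\in U}\Big[L^+\big(\alpha(u,\chi(u))\big)\prod_{c>\chi(u)}L(\alpha(u,c))\Big].$$
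The order of all ports is
$$\prod_{i\in[M]}\Big[\prod_{i'\in[M]}L^+\big((i',i)\big)\prod_{i'\in[M]}L^-\big((i,i')\big)\Big].$$

Call each list in square brackets a *segment*. Those in the last formula have level 0. Those in the formulas for an arc of level $j$ have level $j+1$. The segments of each level partition the ports into intervals, and these partitions get finer as the level increases. A segment of positive level $j$ meets only arcs of level $j$ from a single path $\alpha(u,1),\alpha(u,2),\alpha(u,3)$.

By induction from the wires upward, the ports of a chosen arc $\alpha$ in $\mathrm{Out}(\text{tail of }\alpha)$ lie in $L^-(\alpha)$, and its ports in $\mathrm{In}(\text{head of }\alpha)$ lie in $L^+(\alpha)$. So the ports of the level-0 junction $i$ lie in the $i$th segment of level 0. At a positive level, a path either forms one segment, or is divided into two segments between the lists $L^-$ and $L^+$ of its chosen arc. That division does not separate the ports of either inner junction of the path. Hence:
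$$\begin{gathered}\text{each junction of level }j\text{ lies in one segment of level }j,\\ \text{and each such segment contains at most two of them.}\end{gathered}\tag{2}$$

*The automaton.* By (2), the hypothesis of Lemma 15(b) holds. The unchosen arcs of one level occupy disjoint intervals, so at most one of them is open at any port. Together with (1), this shows that at most two active arcs of each level are open. Lemma 15(a) applies with $A=2t$ and $B=2$. Since $h^{6t}\le M^6$, the automaton has size $M^{O(1)}4^b$.

*The tree-shaped SPN.* Attach each selector to the first port that follows it. Regard a segment as the set of its port bits together with the attached selectors. The segments and the individual selectors form a laminar family of sets of variables, so some vtree has all of them as nodes. Fix such a vtree.

First condition on $\mu=j$. For each junction $v$ of level $j$, the selector $\tau_v$ and the ports of $v$ form an independent factor. It is a mixture of at most $M^52^b$ fully factorized distributions, obtained by fixing $\tau_v$ and the value of one selected port. Assign it to the level-$j$ segment containing $v$. Every other selector is a mixture of at most $M^5$ point masses, and is assigned to its own node. The remaining bits are independent. A root-to-leaf path meets one segment of level $j$ and at most one selector. By (2), Lemma 16 applies with $R=M^{15}4^b$.

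Next condition on $\mu=\star$, on $\rho$, and on the $K-1$ selectors of the active arcs. Each active wire is then a factor that is a mixture of $2^b$ point masses. By (1), at most one active wire is chosen; assign it to the root. Assign every other active wire to the level-$t$ segment containing it. These segments are distinct, because a path contains at most one active arc. Treating the selectors as before, Lemma 16 applies with $R=M^54^b$.

There are at most $t+1+M^2m^{K-1}$ conditionings, and all of them use the same vtree. One sum gate combines them. ∎

### 6.4 Colorings from Small Networks

A matched pair of bits *crosses* a set $S$ if exactly one of the two bits is in $S$. A value $z$ of all the selectors is *expensive for $S$* if at least $Kb$ of its matched pairs cross $S$.

**Lemma 19.** *Given $H$ and a vtree whose variables include those of $P_H$, one can compute in polynomial time a node $S$ and a list of maps $U\to[3]$ with the following property. If no map in the list is a proper coloring, then the selectors are expensive for $S$ with probability at least $\delta$.*

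*Proof.* Call the port bits of the level-0 junctions *terminal bits*. Start at the root, and repeatedly move to a child with at least half of the current node's terminal bits. Stop at the first node $S$ that has at most $2/3$ of all terminal bits. It has at least $1/3$ of them.

For a junction $v$, let $p_v$ and $q_v$ be the fractions of the bits of $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ that lie in $S$. Call $v$ *inside* if $p_v\ge1/2$, and *outside* otherwise. An arc is *split* if one endpoint is inside and the other is outside. If $\alpha$ is split and has level less than $t$, each of its $h$ paths contains a split arc. So we can define
$$\chi_\alpha(u)=\min\{c:\ \alpha(u,c)\text{ is split}\}.$$
The list consists of all these maps. Suppose that none is a proper coloring, and put
$$d_v=p_v(1-q_v)+q_v(1-p_v).$$

*Case 1: for some level $j$, the sum $\lambda$ of $d_v$ over the junctions of level $j$ is at least $4K$.*

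Condition on $\mu=j$. Let $Z_v\in[0,1]$ be the fraction of the $b$ matched pairs at $v$ that cross $S$. The $Z_v$ are independent. For uniform $\ell$ and $k$, the indices $\ell$ and $\ell+k$ are independent and uniform, so $\mathbb EZ_v=d_v$. Thus $\sum_vZ_v$ has mean $\lambda\ge8$ and variance at most $\lambda$. Chebyshev's inequality gives
$$\Pr\Big[\sum_vZ_v<K\Big]\le\frac{\lambda}{(3\lambda/4)^2}<\frac12.$$
The selectors are therefore expensive with probability at least $1/(2(t+2))\ge\delta$.

*Case 2: on every level, this sum is less than $4K$.*

Call a port bit *stray* if it is in $S$ while its junction is outside, or is not in $S$ while its junction is inside. If $v$ is outside, then
$$d_v=p_v+q_v(1-2p_v)\ge p_v\qquad\text{and}\qquad d_v\ge q_v/2.$$
So $v$ has at most $3d_vb\,|\mathrm{In}(v)|\le3d_vbMh^t$ stray bits. The same bound holds if $v$ is inside, after replacing $p_v,q_v$ by $1-p_v,1-q_v$. Each level therefore has at most $12KbMh^t$ stray bits, and the total is at most
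$$12(t+1)KbMh^t=M^2/8.\tag{3}$$

There are $2bM^2h^t$ terminal bits, shared equally by the $M$ junctions of level 0. The stray fraction among them is at most $6K/M\le1/12$. By the choice of $S$, the fraction of level-0 junctions that are inside lies in $[1/4,3/4]$. Hence at least $3M^2/8$ arcs of level 0 are split. These arcs have disjoint sets of ports, so by (3) one of them, say $\alpha_0$, has no stray bit.

For every split arc $\alpha$ of level less than $t$, the map $\chi_\alpha$ gives both endpoints of some edge $\{u,u'\}$ the same color $c$. The value $\sigma_\alpha=(\{u,u'\},c)$ then selects two split children. Set $\mu=\star$ and $\rho=\alpha_0$, and fix the selectors of the $K-1$ active arcs recursively in this way. This event has probability $\delta$. On it, all $K$ active wires are split and have no stray bits, so all $Kb$ matched pairs cross $S$. ∎

We now pass to independent copies. The vtree of a hypothesis may interleave the copies arbitrarily, and the hypothesis need not make them independent.

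**Lemma 20.** *Let $Q$ be an ensemble of size at most $R$ on the variables of $P_H^{\otimes r}$. Apply Lemma 19 to every vtree of $Q$ and every copy of $P_H$. If no proper coloring is produced, then*
$$1-\operatorname{TV}(P_H^{\otimes r},Q)\le R(1-\delta)^r+r\sqrt{R\,2^{-Kb}}.$$

*Proof.* Write $P=P_H^{\otimes r}$ and $Q=\sum_lw_lQ_l$, where $Q_l$ has a structured circuit of size $R_l$. Then
$$1-\operatorname{TV}(P,Q)\le\sum_l\sum_x\min\{P(x),w_lQ_l(x)\}.\tag{4}$$

Fix $l$. For each copy $i$, let $S_i$ be the node that Lemma 19 finds in the vtree of $Q_l$. Let $E_i$ be the event that the selectors of copy $i$ are expensive for $S_i$. Under $P$, these events are independent and each has probability at least $\delta$. Points outside their union contribute at most $(1-\delta)^r$ to the inner sum in (4).

Fix $i$ and an expensive value $z$ of the selectors of copy $i$. Write $P(z)$ and $Q_l(z)$ for its probabilities. Suppose that $k\ge Kb$ of its pairs cross $S_i$. For $a,a'\in\{0,1\}^k$, let $C_{a,a'}$ be the event that these selectors equal $z$, the ends of the crossing pairs in $S_i$ equal $a$, and their other ends equal $a'$. Then $P(C_{a,a'})$ is $2^{-k}P(z)$ if $a=a'$, and zero otherwise.

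Put $A_{aa'}=w_lQ_l(C_{a,a'})$. The event $C_{a,a'}$ is the conjunction of a condition on $S_i$ that depends only on $a$ and a condition on its complement that depends only on $a'$. So $A$ is obtained from the matrix of $w_lQ_l$ across $S_i$ by multiplication on the left and on the right. By Lemma 11, its rank is at most $R_l$. Its entries sum to $w_lQ_l(z)$.

Grouping points into events can only increase a sum of minima. By Lemma 12, the points with selector value $z$ therefore contribute at most
$$\sum_a\min\{2^{-k}P(z),A_{aa}\}\le\sqrt{2^{-k}P(z)}\sum_a\sqrt{A_{aa}}\le\sqrt{2^{-Kb}\,w_lR_l\,P(z)Q_l(z)}.$$
Since $\sum_z\sqrt{P(z)Q_l(z)}\le1$, the event $E_i$ contributes at most $\sqrt{2^{-Kb}w_lR_l}$. Finally, sum over $i$ and $l$. The ensemble has at most $R$ components, and $\sum_l\sqrt{w_lR_l}\le\sqrt R$. ∎

**Lemma 21.** *Suppose that $H$ is not 3-colorable, and let $g$ be a function, with values in any field, that has the same support as $P_H^{\otimes r}$. Then every vtree has a node $S$ with $\operatorname{rank}_S(g)\ge2^{Kb}$.*

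*Proof.* Lemma 19 gives a node $S$ and an expensive value of the selectors of the first copy. Fix that value, and fix the other copies to points in the support of $P_H$. In the first copy, set to zero every port bit that is not in a crossing pair. The remaining submatrix is diagonal, has nonzero diagonal entries, and has order at least $2^{Kb}$. ∎

## 7 Additional Proofs

We first fix the parameters.

**Proposition 22.** *There is an absolute constant $C\ge1$ with the following property. Let $t\ge3$, $b=\lceil CK\log h\rceil$, $r=\lceil2Kb/\delta\rceil$ and $P^*=P_H^{\otimes r}$.*

(a) *$P^*$ has at most $2^b$ variables. It has an automaton of size at most $2^{(K+1)b}$ that can be built in time $2^{O(Kb)}$.*

(b) *If $H$ is 3-colorable, then $P^*$ has an automaton and a tree-shaped structured SPN, each of size at most $2^{3b}$.*

(c) *Given the vtrees of an ensemble $Q$ of size at most $2^{(K-4)b}$ with $\operatorname{TV}(P^*,Q)<1-2^{1-b}$, one can compute a proper 3-coloring of $H$ in time $2^{O(Kb)}$.*

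*Proof.* We have $M\le b\,h^{O(K)}$ and $r\le M^{O(1)}h^{3K}$. Hence
$$r\cdot M^{O(1)}h^{3K}\le b^{O(1)}h^{O(K)}\le2^b$$
when $C$ is large enough. In particular, $r\le 2^b$. Automata for independent copies can be concatenated, and tree-shaped SPNs for them can be joined by $r-1$ product gates. So (a) and (b) follow from Lemmas 17 and 18.

For (c), run Lemma 19 on all vtrees and copies, and check the resulting maps. If none were proper, Lemma 20 would give
$$1-\operatorname{TV}(P^*,Q)\le2^{Kb}e^{-2Kb}+2^b\cdot2^{-2b}\le2^{1-b},$$
contrary to the assumption. ∎

### 7.1 Proof of Theorem 2

Choose a constant $t$ with $K=2^t\ge5/\eta$, and put $N=2^{(K+1)b}=h^{O(K^2)}$. By Proposition 22(a), we can build an automaton of size at most $N$ for $P^*$ in polynomial time.

If $H$ is 3-colorable, part (b) gives the Yes case, because $2^{3b}\le N^\eta$. Otherwise, part (c) gives the No case, because $N^{1-\eta}\le2^{(K-4)b}$ and $2^{1-b}\le\eta$. Since 3-colorability is NP-hard, the theorem follows. ∎

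### 7.2 Proof of Theorem 4

Given $H$, run the learner on $P^*$ with $s=2^{4b}$, and stop it after $s^{(K-4)/4}=2^{(K-4)b}$ steps. Answer its marginal queries by dynamic programming on the automaton of Proposition 22(a). Generate samples from Definition 14, using rejection sampling with negligible failure probability for the selectors. Apply the procedure of Proposition 22(c) to the output, and accept only if it produces a proper coloring. The total time is $2^{O(Kb)}=h^{O(K^2)}$.

This algorithm never accepts a graph that is not 3-colorable. If $H$ is 3-colorable, then $P^*$ is a valid target by part (b). Suppose the learner finishes within the allotted time. Since $b\ge8$, we have $0.99<1-2^{1-b}$, so the algorithm accepts with probability at least $1/2$.

If the learner runs in time $s^a$, take a constant $K\ge4a+4$. This puts 3-colorability in RP.

For the second statement, take $h^{1/3}\le K<2h^{1/3}$. Then $\log s=\Theta(K\log K)$, so $(K-4)/4\ge c\log s/\log\log s$ for an absolute $c>0$ and all large $h$. The algorithm runs in time $2^{O(h^{2/3}\log h)}$. Under the randomized exponential time hypothesis, 3-colorability has no randomized algorithm running in time $2^{o(h)}$ (Impagliazzo et al., 2001).

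For Gaussian leaves, replace each bit $x$ by an independent draw from $\mathcal N(\kappa x,1)$. Choose $\kappa=O(\sqrt b)$ so that thresholding at $\kappa/2$ recovers all bits with probability at least $0.999$. Each leaf of the target becomes a mixture of two Gaussians, so its size remains at most $s$. Thresholding the leaves of the learner's output gives an ensemble on bits with the same size and vtrees. Its distance from $P^*$ is at most $0.991<1-2^{1-b}$, and the argument above applies. ∎

### 7.3 Proof of Corollary 5

Let $K$ be a large constant, and let $f$ be the indicator of the support of $P^*$. Proposition 22(a) gives, in polynomial time, an OBDD for $f$ of size $O(2^{(K+1)b})$.

If $H$ is 3-colorable, then $f$ has a layered OBDD of size $O(2^{3b})$. This gives an SDD and a structured DNNF of size $O(2^{3b})$, and a tensor train of bond dimension $O(2^{3b})$.

Suppose that $H$ is not 3-colorable. OBDDs and SDDs are structured DNNFs. Any structured DNNF can be brought into the form of Definition 8 by multiplying in constant functions of the missing variables. This standard smoothing step costs a factor polynomial in the number of variables, which is $2^{O(b)}$. Reading disjunctions as sums and conjunctions as products gives a real function with the same support as $f$. By Lemmas 11 and 21, the original size is at least $2^{(K-O(1))b}$.

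In a tree tensor network, the dimension of a bond is at least the rank across that bond. So Lemma 21 forces a bond of dimension at least $2^{Kb}$.

In every case, the gap is at least $2^{(K-O(1))b}$. For large $K$, this exceeds the input size raised to the power $1-\eta$. ∎

### 7.4 Proof of Theorem 6

Use $P_H$ itself, with $b=1$, so that $M\le h^{O(t)}$. Put $N=h^{C't}$ for a large absolute integer $C'$. By Lemma 17, $P_H$ is a mixture of two automata of total size at most $N$.

If $H$ is 3-colorable, Lemma 18 gives one automaton of size at most $N$. Otherwise, Lemmas 11 and 21 show that every structured circuit with the same support has size at least $2^{2^t}$.

Take $t=\lceil(C'\log h)^{1/\eta}\rceil$. Then $\log N\le t^{1+\eta}$, so $t\ge(\log N)^{1-\eta}$. The reduction takes time $N^{O(1)}$, which is quasi-polynomial in $h$. ∎

## 8 Previous Work

The statistical study of SPNs began with Aden-Ali and Ashtiani (2020), building on the compression schemes of Ashtiani et al. (2020). Leland and Choi (2026) give sample bounds for Boolean probabilistic circuits, including an efficient parameter learner for deterministic circuits of known structure.

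Learning automata from samples alone is hard under the noisy parity assumption, even when the order is known (Kearns et al., 1994). Queries remove that obstacle. With a known order, OBDDs can be learned from membership and equivalence queries (Gavaldà and Guijarro, 1995), and hidden Markov models can be learned improperly from conditional queries (Liu and Moitra, 2025). Theorem 4 allows queries, and its first statement rests only on NP ≠ RP. Unlike the result of Kearns et al., it restricts the form of the output.

Leland and Choi (2025) prove that approximating a general distribution by a tractable model is NP-hard. In Theorem 2, the input is already a tractable model. Zhang et al. (2025) study how to convert a circuit to a prescribed vtree, whereas our problem is to choose the vtree.

The closest results concern variable orders. Bollig and Wegener (1996) proved that improving the order of an OBDD is NP-complete. Sieling (2002) proved that approximation within any constant factor is NP-hard. Bhargava et al. (2024) proved NP-hardness of order-finding for ROABPs by a reduction from cutwidth, which also transfers the known inapproximability of cutwidth. Corollary 5 gives the optimal factor $N^{1-\eta}$ when the input is a diagram.

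The idea of amplifying a gap by recursively replacing arcs, and combining their scenarios, is due to Kasperski and Zieliński (2009). To our knowledge, the junction tests and the layout that carry this gap over to vtrees are new.

## 9 Discussion

We have determined, up to $N^{\eta}$, how well the size of a structured SPN or an OBDD can be minimized in polynomial time. For learning, the result separates the statistical and computational problems. A nearly linear number of samples suffices to learn a tree-shaped structured SPN with an unknown vtree. Unless NP = RP, however, polynomial time does not suffice to find even a weakly accurate ensemble.

The lower bounds do not cover learners that output unrestricted SPNs. By Lemma 17, our hard distribution is a product of mixtures of two small automata, so it has a small unstructured SPN whether or not $H$ is colorable. It remains open whether such outputs permit efficient learning with queries in general. It is also open whether the gap in Theorem 6 can be raised to $2^{N^{\Omega(1)}}$, and whether a weak structure learner can run in quasi-polynomial time.

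## References

- Aden-Ali, I. and Ashtiani, H. (2020). On the sample complexity of learning sum-product networks. *AISTATS*. arXiv:1912.02765.
- Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM* 67.
- Bhargava, V., Dutta, P., Ghosh, S. and Tengse, A. (2024). The complexity of order-finding for ROABPs. Preprint.
- Bollig, B. and Wegener, I. (1996). Improving the variable ordering of OBDDs is NP-complete. *IEEE Transactions on Computers* 45.
- Bryant, R. (1986). Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35.
- Dang, M., Vergari, A. and Van den Broeck, G. (2020). Strudel: Learning structured-decomposable probabilistic circuits. *PGM*.
- Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.
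- Fan, K. and Hoffman, A. (1954). Lower bounds for the rank and location of the eigenvalues of a matrix. *National Bureau of Standards Applied Mathematics Series* 39.
- Gavaldà, R. and Guijarro, D. (1995). Learning ordered binary decision diagrams. *ALT*.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.
- Kasperski, A. and Zieliński, P. (2009). On the approximability of minmax (regret) network optimization problems. *Information Processing Letters* 109.
- Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.
- Leland, J. and Choi, Y. (2025). On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.
- Leland, J. and Choi, Y. (2026). Statistical guarantees for probabilistic circuit parameter learning. arXiv:2611.35434.
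- Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.
- Martens, J. and Medabalimi, V. (2014). On the expressive efficiency of sum product networks. arXiv:1411.7717.
- Nisan, N. (1991). Lower bounds for non-commutative computation. *STOC*.
- Peharz, R. et al. (2019). Random sum-product networks: A simple and effective approach to probabilistic deep learning. *UAI*.
- Poon, H. and Domingos, P. (2011). Sum-product networks: A new deep architecture. *UAI*.
- Sieling, D. (2002). The nonapproximability of OBDD minimization. *Information and Computation* 172.
- Zhang, H., Wang, B., Arenas, M. and Van den Broeck, G. (2025). Restructuring tractable probabilistic circuits. *AISTATS*.

## A Omitted Proofs

### A.1 Proof of Lemma 15

The *current port* is the port being generated or, during a selector, the next port in the order. While generating a selector, the automaton stores the bits of that selector produced so far, and draws the next bit from its conditional distribution. This multiplies the number of states by $M^{O(1)}$. All these probabilities are rationals with $O(\log M)$ bits.

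**(a)** The state also stores:

- $\mu$ and $\rho$;
- the selectors, generated so far, of the active arcs that are open at the current port;
- the bits, generated so far, of the earlier port of each active wire that is open at the current port.

Every ancestor of an open active arc is open and active, and openness does not depend on the selectors. So the stored selector values, listed in breadth-first order, determine together with $\rho$ which arcs they belong to. Each layer therefore has at most $M^{O(1)}(m+1)^A2^{Bb}$ states.

When the automaton reaches $\sigma_\alpha$, or a port of a wire $\alpha$, all proper ancestors of $\alpha$ are open and their selectors have been generated. The state thus determines whether $\alpha$ is active. A port bit is copied from memory if it belongs to the later port of an active wire, and is a fair coin otherwise.

An arc that is open at the next port is either open at the current port or begins at the next port. So the state can be updated by discarding closed arcs and recording new selectors and bits. The automaton generates $P_H(\,\cdot\mid\mu=\star)$.

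**(b)** The state stores $\mu$. For each open junction $v$ of level $\mu$, it also stores $\tau_v$ and the bits of the earlier of the two selected ports, once they have been generated. The later selected port is copied from memory with the appropriate shift, and all other port bits are fair coins. At most two junctions are stored, so each layer has at most $M^{O(1)}4^b$ states.

There are $M^{O(1)}$ layers and $m+1\le h^3$, which gives both size bounds. If both hypotheses hold, generate $\mu$ first and continue with the appropriate automaton. In all cases the reachable states and their transitions can be listed layer by layer in polynomial time. ∎

### A.2 Proof of Lemma 16

Build the SPN from the root of the vtree downward. A recursive call at a node $S$ receives one component of each factor assigned strictly above $S$. It creates a sum over the joint choices of components for the factors assigned to $S$, weighted by the products of their mixing weights.

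If $S$ is an internal node, each choice leads to a product gate, whose children are recursive calls at the two children of $S$. If $S$ is a single variable, then a component of the factor containing that variable has been fixed. The choice leads to a leaf with the corresponding univariate distribution.

The components are fully factorized. So, given the choices made at and above $S$, the two children of $S$ are independent. By induction, each call computes the conditional distribution of its variables, and the root computes the required distribution. The graph is a tree. Each of the $2n-1$ vtree nodes gives rise to at most $2R$ gates, so the size is $O(nR)$. ∎
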